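\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Tay}{\mathcal{T}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Lp}[2]{\big\|#1\big\|_{L^{#2}}}

\title{Sharp Bounds for the Transition to Multilinearity\\ in Linear Networks of Arbitrary Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near random initialization, a linear network with $B-1$ bottlenecks is within $O(1/\sqrt m)$ of a degree $B$ polynomial of its weights, where $m$ is the width of the other layers. This is known for fixed depth, fixed bottleneck widths and a ball of fixed radius. We remove these restrictions and prove matching lower bounds. For all widths, depths, layerwise radii and degrees $k$, we determine the root mean square distance from the network to the polynomials of degree $k$, up to rescaling the radii by an absolute constant. For $B$ blocks of depth $L\le m$ joined by fixed bottlenecks, the distance to degree $B$ in a ball of radius $R\le\sqrt m/L^{3/2}$ has order exactly $R^{B+1}L^{B+3/2}/\sqrt m$. For general architectures, the limiting degree is the number of points in the support of an explicit measure built from the inverse widths.
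\end{abstract}

\section{Introduction}

A neural network whose hidden layers are all wide is nearly linear in its weights around random initialization~\cite{liu2020}, which accounts for the constancy of its tangent kernel~\cite{jacot2018}. A narrow hidden layer destroys this property. For linear activations, Zhu, Pandit and Belkin~\cite{zhu2022} identified what replaces it: a bottleneck neural network (BNN) made of $B$ blocks of width $m$ stays within $O(1/\sqrt m)$ of its Taylor polynomial of degree $B$.

Their theorem sends $m$ to infinity and keeps everything else fixed. Each layer must therefore be either narrow or wide, and neither the depth nor the radius of the ball may grow. The theorem also leaves open whether its rate is optimal. We are led to ask:
\begin{center}
\textit{How far is an arbitrary linear network from being a polynomial of degree $k$ in its weights?}
\end{center}

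We give a two-sided answer. Let the hidden widths be $n_1,\dots,n_{N-1}$, and let the $\ell$-th weight matrix move by at most $R_\ell$. The relevant quantities are
\begin{equation}\label{eq:phi}
\Phi_j=\sum_{1\le \ell_1<\dots<\ell_j\le N}R_{\ell_1}\cdots R_{\ell_j}\prod_{i=1}^{j-1}\min\Big\{1,\sum_{\ell_i\le s<\ell_{i+1}}\frac1{n_s}\Big\}^{1/2}.
\end{equation}
We show that the root mean square distance to degree $k$ lies between $\sum_{j>k}c^j\Phi_j$ and $\sum_{j>k}11^j\Phi_j$, where $c>0$ is an absolute constant. No assumption is made on the widths, the depth or the radii.

Most of the analysis concerns the lower bound. A large derivative at initialization does not suffice for it, because terms of higher order could cancel that derivative inside the ball. We instead cut the network into $j>k$ intervals of layers and take a mixed finite difference, which annihilates every polynomial of degree $k$. Within each interval we choose rank-one perturbations one after another, so that their effects add up without cancellation. A rearrangement argument then shows that a single way of cutting captures $\Phi_j$ up to a factor $16^j$.

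\subsection{Main contributions}

\begin{enumerate}
\item Theorem~\ref{thm:bnn} gives the exact order of the approximation error for BNNs, with probability $1-2e^{-m/L}$, for every degree $k\ge B-1$. The block depth $L$, the radius and the bottleneck widths may all grow with $m$. The main theorem of~\cite{zhu2022} is a special case. See Section~\ref{sec:bnn}.
\item Theorem~\ref{thm:main} gives the two-sided estimate in terms of~\eqref{eq:phi} for every architecture. It yields a necessary and sufficient condition for a transition to degree $k$ (Corollary~\ref{cor:degree}) and the optimal error of blockwise multilinear approximation (Corollary~\ref{cor:ml}). See Section~\ref{sec:general}.
\end{enumerate}

\paragraph{Counting narrow layers does not give the degree.}
Once the depth grows, a network can have limiting degree $2$ although all of its hidden widths tend to infinity. It can also have no finite limiting degree. Remark~\ref{rem:examples} gives both examples.

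\subsection{Background and related works}

The closest work is~\cite{zhu2022}. Besides the upper bound described above, it bounds the $B$-th derivative from below. Upper bounds on the Hessian of wide nonlinear networks appear in~\cite{liu2020,zhudag,banerjee2022}, and higher-order Taylor models of wide networks are studied in~\cite{bai2020}. We know of no earlier two-sided estimate of the polynomial approximation error that is uniform in the architecture.

With finite bottlenecks and infinite width elsewhere, a network at initialization is a composition of Gaussian processes~\cite{agrawal2020}. Its gradient flow is described in~\cite{littwin2021}, where a linear network with one bottleneck is shown to train like a two-layer network. These limits are taken at fixed depth.

For linear networks of constant width and depth $L$, Du and Hu~\cite{du2019} bound products of Gaussian matrices by splitting the coordinates into groups, and use this to control perturbed products. Our upper bounds adapt their method to unequal widths. They also show that, for sufficiently wide networks and fixed data, gradient descent moves each layer by $O(1/L)$. This motivates our attention to radii with bounded sum. The sum of inverse widths is known to govern the fluctuations of random matrix products~\cite{hanin2020}.

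Our lower bound borrows three standard devices. These are successive rotations of Gaussian matrices, as in bidiagonal matrix models~\cite{dumitriu2002}, the total positivity of order two of log-concave kernels~\cite{karlin1968}, and the sorting of two sequences into odd and even parts, as in~\cite{lam2007}. We prove the forms that we need.

\section{Preliminaries}

We write $[a,z]=\{a,\dots,z\}$ and $[N]=[1,N]$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\op{\cdot}$ is the operator norm. The first basis vector in any dimension is $\ve$, and $\hat\vu=\vu/\|\vu\|$. We abbreviate $W_{z:a}=W_z\cdots W_a$. An empty matrix product is the identity.

For a random variable $X\ge0$ and $p\ne0$, let $\|X\|_{L^p}=(\E X^p)^{1/p}$. This quantity is nondecreasing in $X$ and in $p$, and multiplicative over independent factors. Negative exponents control lower tails. For $p,\varepsilon>0$ and constants $\lambda_i\ge0$, the inequalities of Markov and Jensen give
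\begin{equation}\label{eq:negative}
\mathbb P\big(X<\varepsilon\|X\|_{L^{-p}}\big)\le\varepsilon^p,
\qquad
\Big\|\sum_i\lambda_iX_i\Big\|_{L^{-p}}\ge\Big(\sum_i\lambda_i\Big)\min_i\|X_i\|_{L^{-p}}.
\end{equation}

\begin{definition}[Linear network]
A linear network of depth $N$ with widths $n_0,\dots,n_N$, where $n_N=1$, is
\[
g(\mathcal W;\vx)=\frac{W_N}{\sqrt{n_{N-1}}}\cdots\frac{W_1}{\sqrt{n_0}}\,\vx,
\qquad W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}.
\]
The initial weights $G_1,\dots,G_N$ have independent $\mathcal N(0,1)$ entries. Given radii $R_\ell\ge0$, we put $\Delta_\ell=W_\ell-G_\ell$ and $\Ball=\{\mathcal W:\|\Delta_\ell\|\le R_\ell\text{ for all }\ell\}$.
\end{definition}

\begin{definition}[Approximation errors]
Let $J^kg$ be the $k$-jet of $g$, that is, its Taylor polynomial of degree $k$ in the weights at initialization. Set
\[
\Tay_k=\sup_{\Ball}|g-J^kg|,\qquad \Err_k=\inf_{\deg P\le k}\ \sup_{\Ball}|g-P|.
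\]
The polynomial $P$ may depend on the initialization, so $\Err_k\le\Tay_k$.
\end{definition}

\paragraph{Normalization.}
For a vector output, our results apply to each coordinate. For a fixed input $\vx\ne0$, the network depends on $W_1$ only through $W_1\hat\vx$, which is a standard Gaussian vector plus an arbitrary vector of norm at most $R_1$. Both errors therefore equal $\|\vx\|/\sqrt{n_0}$ times the errors of a network with $n_0=1$ and $\vx=1$. We assume $n_0=1$ and $\vx=1$ from now on.

For $S\subseteq[N]$, let $g_S$ be obtained from $g$ by substituting $\Delta_\ell$ for $W_\ell$ if $\ell\in S$, and $G_\ell$ otherwise. Then
\begin{equation}\label{eq:expand}
g-J^kg=\sum_{|S|>k}g_S.
\end{equation}

\begin{definition}[Positions and gaps]
Define positions $t_0<\dots<t_{N+1}$ by $t_1=0$ and $t_{\ell+1}-t_\ell=1/n_\ell$, and put $T=t_N=\sum_{s=1}^{N-1}1/n_s$. Let $\kappa(t)=\sqrt{\min\{t,1\}}$ for $t>0$ and $\kappa(t)=0$ otherwise. Set $\sigma(i,j)=\kappa(t_j-t_i)$ and, for $i<j$,
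\[
M(i,j)=\frac{\op{G_{j-1:i+1}}}{\sqrt{n_i\cdots n_{j-1}}}.
\]
For $S=\{\ell_1<\dots<\ell_j\}$ let $w(S)=\prod_{i\le j}R_{\ell_i}\prod_{i<j}\sigma(\ell_i,\ell_{i+1})$. Thus $\Phi_j=\sum_{|S|=j}w(S)$.
\end{definition}

\begin{definition}[Increments of an interval]
Let $K_0(n)=\{\ve\}\subset\mathbb R^n$, and let $K_1(n)\subset\mathbb R^n$ be the sphere of radius $n^{-1/2}$. For a compact set $\mathcal A$ of $n'\times n$ matrices and $\alpha,\beta\in\{0,1\}$, define
\[
Z^{\alpha\beta}(\mathcal A)=\max\big\{|\vu^\top A\vv|:A\in\mathcal A,\ \vu\in K_\alpha(n'),\ \vv\in K_\beta(n)\big\}.
\]
For an interval $I=[a,z]$ of layers, put
\[
\mathcal D_I=\Big\{\frac{W_{z:a}-G_{z:a}}{\sqrt{n_a\cdots n_{z-1}}}:\mathcal W\in\Ball\Big\},
\qquad Z_I^{\alpha\beta}=Z^{\alpha\beta}(\mathcal D_I).
\]
\end{definition}

\begin{definition}[Oriented partition]
An oriented partition of size $j$ is a partition of $[N]$ into nonempty intervals $I_1<\dots<I_j$, together with labels $\alpha_i,\beta_i\in\{0,1\}$ such that $\beta_1=\alpha_j=0$ and $\alpha_i+\beta_{i+1}=1$ for $i<j$.
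\end{definition}

The label $1$ means that a direction is optimized, and $0$ that it is fixed. At each cut, exactly one of the two adjacent intervals chooses the direction.

\subsection{Bottleneck Networks}

\begin{definition}[Bottleneck neural network, following~\cite{zhu2022}]
A BNN is a linear network whose weight matrices form $B$ consecutive blocks of sizes $L_1,\dots,L_B\ge2$. All widths inside a block equal $m$, and the width between blocks $b$ and $b+1$ is $d_b$. All radii equal $R$. We write
\[
L=\max_bL_b,\qquad \rho=RL,\qquad \eta=\sqrt{L/m}.
\]
\end{definition}

\section{Linear networks with bottlenecks}\label{sec:bnn}

We begin with the architecture of~\cite{zhu2022}, where the error is given by a single monomial.

\begin{theorem}[Sharp transition to polynomials]\label{thm:bnn}
Consider a BNN with $L\le m$ and $d_1,\dots,d_{B-1}\le m/L$. For $B-1\le k<N$, let
\[
\Lambda_k=\frac{(RL)^{k+1}}{\sqrt{d_1\cdots d_{B-1}}}\Big(\frac Lm\Big)^{(k+1-B)/2}.
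\]
\begin{enumerate}[label=(\alph*)]
\item If $RL^{3/2}\le\sqrt m$, then $\|\Tay_k\|_{L^2}\le C\Lambda_k$, and $\Tay_k\le C\Lambda_k$ with probability at least $1-e^{-m/L}$.
\item For every $R$, we have $\Err_k\ge c\Lambda_k$ with probability at least $1-e^{-m/L}$.
\end{enumerate}
Here $C$ depends only on $B$, and $c>0$ depends only on $k$ and $\min_bL_b/L$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bnn}]
For (a) we bound each term of~\eqref{eq:expand} using the following lemma, proved in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
The following hold for arbitrary widths.
\begin{enumerate}[label=(\alph*)]
\item Let $A=G_{z:a}/\sqrt{n_a\cdots n_z}$, and let $q\ge1$ be an integer with $(q-1)\sum_{s=a}^z1/n_s\le1$. Then $\Lp{\op A}{2q}^2\le20e\lceil n_{a-1}/q\rceil$.
\item For $i<j$, we have $\|M(i,j)\|_{L^2}\le\min\{1,11\sigma(i,j)\}$.
\end{enumerate}
\end{lemma}

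Take $q=\lceil m/L\rceil\le2\eta^{-2}$, and put $d_0=d_B=1$. Write $g_S=F_B\cdots F_1/\sqrt{d_1\cdots d_{B-1}}$, where $F_b$ is $m^{-(L_b-1)/2}$ times the product of the factors in block $b$. If $S$ contains $r$ layers of that block, we claim that
\begin{equation}\label{eq:block}
\Lp{\sup_\Ball\op{F_b}}{2q}\le80\,\eta^{-1}(8R\eta)^r.
\end{equation}

Suppose first that $r\ge1$. The $r$ perturbations split the block into independent Gaussian products. The first product, and the transpose of the last, have at most $q$ columns. By Lemma~\ref{lem:product}(a), each contributes at most $\sqrt{20e}\le8$. Each of the $r-1$ middle products contributes $\|M(i,j)\|_{L^{2q}}\le(20e\lceil m/q\rceil/m)^{1/2}\le8\eta$. The total is at most $64R^r(8\eta)^{r-1}$, which gives~\eqref{eq:block}.

If $r=0$, write $F_b=GA$, where $G$ is the last matrix of the block. Then $\Lp{\op A}{2q}\le\sqrt{20e}$. Given $A$, the restriction of $G$ to the range of $A$ is a standard Gaussian matrix with at most $q$ rows and $q$ columns. Lemma~\ref{lem:product}(a) for a single $q\times q$ factor bounds its operator norm by $\sqrt{20eq}$ in $L^{2q}$. Since $20e\sqrt q\le80/\eta$, the claim follows.

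The blocks are independent, there are at most $(BL)^j/j!$ sets of size $j$, and $\rho\eta\le1$. Hence
\[
\|\Tay_k\|_{L^{2q}}\le\frac{(80/\eta)^B}{\sqrt{d_1\cdots d_{B-1}}}\sum_{j>k}\frac{(8B\rho\eta)^j}{j!}\le(80e^8)^B\Lambda_k.
\]
By Markov's inequality, $\Tay_k$ exceeds $e$ times this bound with probability at most $e^{-2q}$. This proves (a).

For (b) we need two lemmas, proved in Appendices~\ref{app:cut} and~\ref{app:interval}. The first reduces the problem to single intervals, and the second treats intervals inside a block.

\begin{lemma}\label{lem:cut}
The following hold for arbitrary widths and radii, and for every $p\ne0$.
\begin{enumerate}[label=(\alph*)]
\item For every oriented partition of size $j>k$, we have $\|\Err_k\|_{L^p}\ge2^{-j}\prod_{i=1}^j\Lp{Z_{I_i}^{\alpha_i\beta_i}}{p}$.
\item For $a\le r\le z$, we have $\Lp{Z^{1\beta}_{[a,z]}}{p}\ge\|M(r,z+1)\|_{L^p}\,\Lp{Z^{0\beta}_{[a,r]}}{p}$.
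\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:wide}
Consider a BNN with $L\le m$, and let $p=m/(2L)$. If the interval $J$ lies in one block, and the layers $i<i'$ lie in one block, then
\[
\Lp{Z_J^{00}}{-p}\ge e^{-7}R|J|,\qquad \|M(i,i')\|_{L^{-p}}\ge e^{-7}\sqrt{(i'-i)/m}.
\]
\end{lemma}

Let $j=k+1$. Since $B\le j\le N$, we can write $j=\sum_br_b$ with $1\le r_b\le L_b$. Put
\[
h=\max\big\{1,\lfloor\min_bL_b/(2j)\rfloor\big\}\ge\min_bL_b/(4j).
\]
Then $r_bh+(r_b-1)(h-1)\le L_b$. So block $b$ contains $r_b$ intervals of at least $h$ layers each, with exactly $h-1$ layers between neighbors, such that the first begins the block and the last ends it. List all these intervals in order as $J_i=[a_i,z_i]$, $i\in[j]$.

Apply Lemma~\ref{lem:cut}(a) with $I_i=[a_i,a_{i+1}-1]$ and labels $(1,0)$ for $i<j$, and with $I_j=J_j$ and labels $(0,0)$. Then apply Lemma~\ref{lem:cut}(b) to each $I_i$ with $i<j$. For $p=m/(2L)$ this gives
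\[
\|\Err_k\|_{L^{-p}}\ge2^{-j}\prod_{i\le j}\Lp{Z^{00}_{J_i}}{-p}\prod_{i<j}\|M(z_i,a_{i+1})\|_{L^{-p}}.
\]
At the $b$-th bottleneck, $M(z_i,a_{i+1})=d_b^{-1/2}$. The other $j-B$ gaps lie inside blocks and have $a_{i+1}-z_i=h$. By Lemma~\ref{lem:wide},
\[
\|\Err_k\|_{L^{-p}}\ge(2e^{14})^{-j}\,\frac{(Rh)^j(h/m)^{(j-B)/2}}{\sqrt{d_1\cdots d_{B-1}}}.
\]
Part (b) follows from~\eqref{eq:negative} with $\varepsilon=e^{-2}$.
\end{proof}

\begin{remark}
Fix everything except $m$. Part (a) with $k=B$ is the $O(1/\sqrt m)$ bound of~\cite{zhu2022}, with the same probability $1-e^{-\Omega(m)}$. Part (b) shows that no polynomial of degree $B$ achieves a better rate, and that every polynomial of lower degree has error $\Omega(1)$.
\end{remark}

\begin{remark}[Exact threshold]
Fix $B$ and the $d_b$, let $L_b=L\le m$, and let $L$ and $R$ vary with $m$. Then
\[
\Err_B\to0\text{ in probability}\quad\Longleftrightarrow\quad R^{B+1}L^{B+3/2}=o(\sqrt m).
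\]
Necessity is part (b). For sufficiency, part (a) eventually applies because $(\rho\eta)^{B+1}\le\rho^{B+1}\eta\to0$. At fixed depth, the transition thus holds exactly for $R=o(m^{1/(2B+2)})$. At radius $R=1/L$, it holds exactly for $L=o(m)$.
\end{remark}

\section{Linear networks with arbitrary widths}\label{sec:general}

We now drop the block structure and allow any widths and radii.

\begin{theorem}[Distance to polynomials of any degree]\label{thm:main}
There is an absolute constant $c>0$ such that, for all depths, widths and radii, and all $k\ge0$,
\begin{equation}\label{eq:main}
\sum_{j>k}c^j\Phi_j\ \le\ \|\Err_k\|_{L^2}\ \le\ \|\Tay_k\|_{L^2}\ \le\ \sum_{j>k}11^j\Phi_j.
\end{equation}
Moreover, for every $\delta\in(0,1/2)$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:mainprob}
\delta^2e^{-7T}\sum_{j>k}c^j\Phi_j\ \le\ \Err_k\ \le\ \Tay_k\ \le\ \delta^{-1/2}\sum_{j>k}11^j\Phi_j.
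\end{equation}
\end{theorem}

Since $\Phi_j$ is homogeneous of degree $j$ in the radii, the two sides of~\eqref{eq:main} are the same function evaluated at the radii $cR_\ell$ and $11R_\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\{\ell_1<\dots<\ell_j\}$, and put $\ell_0=0$ and $\ell_{j+1}=N+1$. On $\Ball$ we have $|g_S|\le\prod_{i=1}^jR_{\ell_i}\prod_{i=0}^jM(\ell_i,\ell_{i+1})$, and the factors are independent. In Lemma~\ref{lem:product}(b), use the bound $1$ for the two outer factors and the bound $11\sigma$ for the others. This gives
\begin{equation}\label{eq:term}
\Lp{\sup_\Ball|g_S|}{2}\le11^{|S|}w(S).
\end{equation}
Summing over $S$ in~\eqref{eq:expand} proves the upper bound in~\eqref{eq:main}.

For the lower bound, assign to an interval $I=[a,z]$ the weights
\[
\phi_I^{\alpha\beta}=\sum_{\ell\in I}R_\ell\,\sigma(\ell,z+1)^\alpha\,\sigma(a-1,\ell)^\beta.
\]
The next lemma says that perturbing $I$ realizes each of these weights. It is proved in Appendix~\ref{app:interval}.

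\begin{lemma}\label{lem:interval}
There is an absolute constant $c_0>0$ such that, for all $I=[a,z]$ and $\alpha,\beta\in\{0,1\}$,
\[
\Lp{Z_I^{\alpha\beta}}{2}\ge c_0\,\phi_I^{\alpha\beta},
\qquad
\Lp{Z_I^{\alpha\beta}}{-1/2}\ge c_0\,e^{-7(t_z-t_a)}\phi_I^{\alpha\beta}.
\]
\end{lemma}

It remains to choose the cuts. There are $\binom{N-1}{j-1}$ choices, so averaging over them would lose a factor depending on the depth. The following lemma, proved in Appendix~\ref{app:partition}, avoids this loss.

\begin{lemma}\label{lem:partition}
For every $j\in[N]$, some oriented partition of size $j$ satisfies $\prod_{i=1}^j\phi_{I_i}^{\alpha_i\beta_i}\ge16^{-j}\Phi_j$.
\end{lemma}

Combining Lemmas~\ref{lem:cut}(a), \ref{lem:interval} and~\ref{lem:partition}, we obtain for every $j>k$
\[
\|\Err_k\|_{L^2}\ge(c_0/32)^j\Phi_j,\qquad
\|\Err_k\|_{L^{-1/2}}\ge e^{-7T}(c_0/32)^j\Phi_j.
\]
Multiply each inequality by $2^{-j}$ and sum over $j>k$. The first gives the lower bound in~\eqref{eq:main} with $c=c_0/64$. The second, with~\eqref{eq:negative}, gives the lower bound in~\eqref{eq:mainprob}. The upper bound in~\eqref{eq:mainprob} follows from Markov's inequality.
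\end{proof}

To read off the limiting degree, associate with a network the measure $\mu=\sum_{\ell=1}^NR_\ell\,\delta_{t_\ell}$, which places mass $R_\ell$ at the position $t_\ell$.

\begin{corollary}[The limiting degree]\label{cor:degree}
Consider a sequence of networks whose measures converge weakly to a finite measure $\mu_\infty$. Then $\Err_k\to0$ in $L^2$ if and only if the support of $\mu_\infty$ has at most $k$ points. In that case $\Tay_k\to0$ in $L^2$ as well. If $T$ stays bounded, the same equivalence holds for convergence in probability.
\end{corollary}

\begin{proof}
Since $\kappa$ vanishes on $(-\infty,0]$, we have $\Phi_j=\int\prod_{i<j}\kappa(s_{i+1}-s_i)\,d\mu^{\otimes j}$. The integrand is bounded and continuous, so $\Phi_j$ converges to the corresponding integral for $\mu_\infty$. That integral is positive exactly when the support has at least $j$ points. Also $\Phi_j\le\mu(\mathbb R)^j/j!$, so we may pass to the limit term by term in~\eqref{eq:main} and~\eqref{eq:mainprob}.
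\end{proof}

\begin{remark}\label{rem:examples}
Let $m\to\infty$ in the following examples.
\begin{enumerate}[label=(\roman*)]
\item For a BNN with fixed $L_b$, $d_b$ and $R>0$, the limit has one atom for each block. The degree is $B$.
\item Take $m^2$ hidden layers of width $m^3$, then $m$ of width $m$, then $m^2$ of width $m^3$, with all radii $m^{-2}$. The limit is $\delta_0+\delta_1$. The degree is $2$, although every hidden width diverges.
\item Take $m$ hidden layers of width $m$, with all radii $1/m$. The limit is Lebesgue measure on the unit interval. No fixed degree gives a vanishing error.
\end{enumerate}
\end{remark}

Finally we return to BNNs. Call a function \emph{blockwise multilinear} if it is affine in the joint weights of each block. The $B$-jet does not have this property in general. The sum $P_{\mathrm{ml}}$ of those $g_S$ for which $S$ meets each block at most once does have it, and is the cascade of the linearized blocks.

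\begin{corollary}[Sharp transition to multilinearity]\label{cor:ml}
In the setting of Theorem~\ref{thm:bnn}, let $L_b=L$ for all $b$ and $\rho\eta\le1$. Then
\[
c\,\rho^2(1+\rho)^{B-1}\eta\le\Lp{\inf_P\sup_\Ball|g-P|}{2}\le\Lp{\sup_\Ball|g-P_{\mathrm{ml}}|}{2}\le C\rho^2(1+\rho)^{B-1}\eta,
\]
where $P$ ranges over blockwise multilinear functions, and $c,C>0$ depend only on $B$ and the $d_b$.
\end{corollary}

\begin{proof}
If $S$ has $r_b$ layers in block $b$, then $w(S)\le\prod_bR^{r_b}\eta^{\max\{r_b-1,0\}}$. Sum~\eqref{eq:term} over the sets with some $r_b\ge2$. The result is at most $B\varepsilon(1+11\rho+\varepsilon)^{B-1}$, where
\[
\varepsilon=\sum_{r\ge2}\frac{(11\rho)^r\eta^{r-1}}{r!}\le e^{11}\rho^2\eta\le e^{11}\rho.
\]
This proves the upper bound.

Every admissible $P$ has degree at most $B$, so Theorem~\ref{thm:bnn}(b) gives a lower bound of order $\rho^{B+1}\eta$. If we set the radii outside the first block to zero, $P$ becomes affine. Theorem~\ref{thm:main} with $k=1$ then gives a lower bound of order $R^2\sum_{1\le i<j\le L}\sqrt{(j-i)/m}$, which has order $\rho^2\eta$. The larger of these two bounds proves the claim.
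\end{proof}

\section{Conclusion and discussion}

The distance from a linear network to the polynomials of any given degree is governed by the sums $\Phi_j$, for every architecture. For bottleneck networks this gives the optimal rate in the transition to multilinearity and its exact threshold in depth and radius. The upper bounds use only $\op{\Delta_\ell}\le R_\ell$, so all results also hold for the larger operator norm balls.

We have not optimized the constants. When $T$ is large, \eqref{eq:main} remains valid, but the second moment may be driven by rare initializations, and~\eqref{eq:mainprob} then leaves a gap exponential in $T$. Our proofs rely on linear activations and Gaussian initialization, and we make no claim outside this setting.

\newpage
\noindent{\Huge\textbf{Appendix}}
\appendix

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

Part (a) is a moment version of the argument in~\cite[Section 6]{du2019}. For a fixed unit vector $\vv$, the variable $\|A\vv\|^2$ is a product of independent variables with laws $\chi^2(n_s)/n_s$, $a\le s\le z$. Hence
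\[
\E\|A\vv\|^{2q}=\prod_{s=a}^z\prod_{r=0}^{q-1}\Big(1+\frac{2r}{n_s}\Big)\le\exp\Big(q(q-1)\sum_{s=a}^z\frac1{n_s}\Big)\le e^q.
\]
Split the columns of $A$ into $\lceil n_{a-1}/q\rceil$ submatrices $A_i$ with at most $q$ columns each. The unit sphere in dimension at most $q$ has a $1/2$-net of size at most $5^q$, and $\op{A_i}$ is at most twice the maximum of $\|A_i\vv\|$ over the net. Therefore $\E\op{A_i}^{2q}\le(20e)^q$. Since $\op A^2\le\sum_i\op{A_i}^2$, the triangle inequality in $L^q$ proves (a).

For (b), let $\tau=t_j-t_i\ge1/n_i$. Apply (a) with $a=i+1$, $z=j-1$ and $q=\lceil1/\tau\rceil$. Since $M(i,j)=\op A/\sqrt{n_i}$, we get
\[
\E M(i,j)^2\le20e\,(1/q+1/n_i)\le40e\,\tau\le121\,\tau.
\]
The Frobenius norm gives $\E M(i,j)^2\le\E\|A\|^2/n_i=1$. These two bounds prove (b). \qed

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Call a random compact set of matrices \emph{invariant} if its law is unchanged by left or right multiplication by a fixed orthogonal matrix. Each $\mathcal D_I$ is invariant. Let $\mathcal A$ and $\mathcal A'$ be independent invariant sets of $n''\times n$ and $n\times n'$ matrices. Then $\mathcal C=\{AA'/\sqrt n:A\in\mathcal A,\ A'\in\mathcal A'\}$ is invariant. We claim that, for $\gamma\in\{0,1\}$,
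\begin{equation}\label{eq:compose}
\Lp{Z^{\alpha\beta}(\mathcal C)}{p}\ge\Lp{Z^{\alpha\gamma}(\mathcal A)}{p}\ \Lp{Z^{1-\gamma,\beta}(\mathcal A')}{p}.
\end{equation}
By transposition it suffices to treat $\gamma=0$. Condition on $\mathcal A'$. Choose $A'\in\mathcal A'$ and $\vv\in K_\beta(n')$ so that $\mathbf y=A'\vv/\sqrt n$ has norm $Z^{1\beta}(\mathcal A')$. Then
\[
Z^{\alpha\beta}(\mathcal C)\ge\max\{|\vu^\top A\mathbf y|:A\in\mathcal A,\ \vu\in K_\alpha(n'')\}.
\]
By independence and invariance, the conditional law of the right side is that of $\|\mathbf y\|Z^{\alpha0}(\mathcal A)$. This proves~\eqref{eq:compose}.

For (a), write $I_i=[a_i,z_i]$ and fix $\mathcal W\in\Ball$. For $U\subseteq[j]$, let $\mathcal W_U\in\Ball$ agree with $\mathcal W$ on the intervals $I_i$ with $i\in U$, and with the initialization elsewhere. Consider the mixed difference
\[
\partial f=\sum_{U\subseteq[j]}(-1)^{j-|U|}f(\mathcal W_U).
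\]
A monomial of degree less than $j$ contains no variable from at least one interval. Hence $\partial P=0$ whenever $\deg P\le k$, and so $|\partial g|\le2^j\Err_k$. On the other hand,
\[
\partial g=\frac{D_j\cdots D_1}{\sqrt{n_{z_1}\cdots n_{z_{j-1}}}},
\]
where $(D_1,\dots,D_j)$ ranges over all of $\mathcal D_{I_1}\times\dots\times\mathcal D_{I_j}$ as $\mathcal W$ ranges over $\Ball$. Maximize over $\mathcal W$ and apply~\eqref{eq:compose} at each of the $j-1$ cuts. This proves (a).

For (b), the case $r=z$ is the inequality $Z^{1\beta}_{[a,z]}\ge Z^{0\beta}_{[a,z]}/\sqrt{n_z}$, which holds by definition. If $r<z$, take the singleton $\mathcal A=\{G_{z:r+1}/\sqrt{n_{r+1}\cdots n_{z-1}}\}$ and $\mathcal A'=\mathcal D_{[a,r]}$. Then $\mathcal C\subseteq\mathcal D_{[a,z]}$ and $Z^{11}(\mathcal A)=M(r,z+1)$. Now use~\eqref{eq:compose} with $\alpha=\gamma=1$. \qed

\section{Proofs of Lemmas~\ref{lem:wide} and~\ref{lem:interval}}\label{app:interval}

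In this appendix we relabel the interval as $I=[1,h]$. Its widths $n_0,\dots,n_h$, including the two outer ones, are arbitrary. Three observations reduce most cases to the labels $(0,1)$.
\begin{enumerate}[label=(R\arabic*)]
\item Transposing the matrices and reversing their order exchanges $\alpha$ and $\beta$, in both $Z_I^{\alpha\beta}$ and $\phi_I^{\alpha\beta}$.
\item $Z_I^{00}$ involves only the first column of $W_1$. Thus $Z_I^{00}$ and $\phi_I^{00}$ equal $Z_I^{01}$ and $\phi_I^{01}$ for the interval with $n_0$ replaced by $1$.
\item For the interval $[i+1,j]$ with radii $(0,\dots,0,1)$, we have $Z^{01}=M(i,j)$ and $\phi^{01}=\sigma(i,j)$. If $j=N+1$, we append an arbitrary layer to the network.
\end{enumerate}

\begin{lemma}\label{lem:greedy}
There are independent variables $\xi_s\sim\chi^2(n_s)/n_s$ for $0\le s<h$, and $\zeta_s\sim\chi^2(n_s-1)/n_s$ for $0<s<h$, such that almost surely
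\[
Z_I^{01}\ge\sum_{\ell=1}^hR_\ell\Big(\sum_{i=0}^{\ell-1}\frac{Y_{i,\ell}}{n_i}\Big)^{1/2},
\qquad
Y_{i,\ell}=\prod_{0\le s<i}\xi_s\prod_{i<s<\ell}\zeta_s\prod_{\ell\le s<h}\xi_s.
\]
Here $\chi^2(0)$ is the point mass at zero.
\end{lemma}

\begin{proof}
Define backward vectors by $\vu_h=\ve$ and $\vu_{\ell-1}=G_\ell^\top\vu_\ell$. They are almost surely nonzero. Choose an orthogonal matrix $O_\ell$, as a measurable function of $\vu_\ell$, with $O_\ell\hat\vu_\ell=\ve$. Since $\vu_\ell$ depends only on $G_{\ell+1},\dots,G_h$, the matrices $O_\ell G_\ell$ are independent and standard Gaussian.

The first row of $O_\ell G_\ell$ is $\vu_{\ell-1}^\top/\|\vu_\ell\|$. Let $H_\ell$ consist of its other $n_\ell-1$ rows. The first rows determine all $\vu_\ell$ and $O_\ell$, and they are independent of the $H_\ell$. The variables $\xi_s=\|\vu_s\|^2/(n_s\|\vu_{s+1}\|^2)$ are independent and have the stated laws.

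Now choose the perturbations in forward order:
\[
\vv_0=\hat\vu_0,\qquad \Delta_\ell=R_\ell\,\hat\vu_\ell\hat\vv_{\ell-1}^\top,\qquad \vv_\ell=(G_\ell+\Delta_\ell)\vv_{\ell-1}.
\]
Then $\|\Delta_\ell\|=R_\ell$ and
\begin{equation}\label{eq:gain}
\vu_\ell^\top\vv_\ell=\vu_{\ell-1}^\top\vv_{\ell-1}+R_\ell\|\vu_\ell\|\|\vv_{\ell-1}\|.
\end{equation}
In particular $\vu_\ell^\top\vv_\ell\ge\|\vu_0\|>0$, so every $\hat\vv_\ell$ is well defined. Summing~\eqref{eq:gain} gives
\begin{equation}\label{eq:telescoped}
Z_I^{01}\ge\frac{\ve^\top(W_{h:1}-G_{h:1})\vv_0}{\sqrt{n_0\cdots n_{h-1}}}
=\sum_{\ell=1}^hR_\ell\Big(V_{\ell-1}\prod_{\ell\le s<h}\xi_s\Big)^{1/2},
\qquad V_\ell=\frac{\|\vv_\ell\|^2}{n_0\cdots n_\ell}.
\end{equation}

The vector $\vv_{\ell-1}$ is a function of the first rows and of $H_1,\dots,H_{\ell-1}$. Hence the variables $\zeta_\ell=\|H_\ell\hat\vv_{\ell-1}\|^2/n_\ell$ have the stated laws, and they are independent of each other and of the $\xi_s$. The perturbation $\Delta_\ell$ affects only the component of $\vv_\ell$ along $\vu_\ell$, so
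\[
\|\vv_\ell\|^2=\frac{(\vu_\ell^\top\vv_\ell)^2}{\|\vu_\ell\|^2}+\|H_\ell\vv_{\ell-1}\|^2
\ge\frac{\|\vu_0\|^2}{\|\vu_\ell\|^2}+n_\ell\zeta_\ell\|\vv_{\ell-1}\|^2.
\]
That is, $V_\ell\ge n_\ell^{-1}\prod_{s<\ell}\xi_s+\zeta_\ell V_{\ell-1}$, with $V_0=1/n_0$. Iterating this inequality and substituting into~\eqref{eq:telescoped} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
Since $2\le L\le m$, we have $p\le(m-1)/2$. Let $Y$ be a product of at most $L$ of the variables $\xi_s,\zeta_s$, all with $n_s=m$. Lemma~\ref{lem:chi} below gives $\|\sqrt Y\|_{L^{-p}}\ge e^{-(6+2p)L/m}\ge e^{-7}$.

For $Z_J^{00}$, use (R2) and keep only the terms with $i=0$ in Lemma~\ref{lem:greedy}. This gives $Z_J^{00}\ge R\sum_\ell\sqrt{Y_{0,\ell}}$, and each $Y_{0,\ell}$ is a product of the above kind.

For $M(i,i')$, let $h=i'-i$. By (R3), Lemma~\ref{lem:greedy} and the concavity of the square root,
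\[
M(i,i')\ge\sqrt{\frac hm}\cdot\frac1h\sum_{r=0}^{h-1}\sqrt{Y_{r,h}},
\]
and again only widths equal to $m$ occur. In both cases~\eqref{eq:negative} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
\emph{Labels $(0,1)$.} For $\ell\in[h]$, define
\[
\Theta_\ell=\Big\{i\in[0,\ell-1]:\sum_{i<s<\ell}\frac1{n_s}\le\frac12\Big\},
\qquad \theta_\ell=\sum_{i\in\Theta_\ell}\frac1{n_i}.
\]
The set $\Theta_\ell$ is an interval ending at $\ell-1$. Either it contains $0$, or $\theta_\ell>1/2$. In both cases $\theta_\ell\ge\sigma(0,\ell)^2/2$. Lemma~\ref{lem:greedy} and concavity give
\[
Z_I^{01}\ge\sum_{\ell=1}^h\sum_{i\in\Theta_\ell}\lambda_{i,\ell}\sqrt{Y_{i,\ell}},
\qquad \lambda_{i,\ell}=\frac{R_\ell}{n_i\sqrt{\theta_\ell}}.
\]
The coefficients sum to $\sum_\ell R_\ell\sqrt{\theta_\ell}\ge\phi_I^{01}/\sqrt2$. Every $\zeta_s$ that occurs here has $n_s\ge2$. Thus Lemma~\ref{lem:chi} applies with $p=1/2$, and
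\[
\Lp{\sqrt{Y_{i,\ell}}}{-1/2}\ge\exp\Big(-7\sum_{s=0}^{h-1}\frac1{n_s}\Big)\ge e^{-7}e^{-7(t_h-t_1)}.
\]
With~\eqref{eq:negative}, this proves the bound in $L^{-1/2}$.

For the bound in $L^2$, let $X=\prod_{s=0}^{h-1}\sqrt{\xi_s}$. Then $\E X^2=1$, so $\|Z_I^{01}\|_{L^2}\ge\E[XZ_I^{01}]$. For $i\in\Theta_\ell$, the identity $\E\xi_s=1$ and Lemma~\ref{lem:chi} give
\[
\E\big[X\sqrt{Y_{i,\ell}}\big]=\E\sqrt{\xi_i}\prod_{i<s<\ell}\E\sqrt{\xi_s}\ \E\sqrt{\zeta_s}
\ge\exp\Big(-7-14\sum_{i<s<\ell}\frac1{n_s}\Big)\ge e^{-14}.
\]
So both bounds hold with the constant $c_1=e^{-15}$.

\emph{Labels $(1,0)$ and $(0,0)$.} These follow from (R1) and (R2), with the same constant.

\emph{Labels $(1,1)$.} We may assume $\phi_I^{11}>0$. The layers with $\sigma(0,\ell)\le\sigma(\ell,h+1)$ form an initial segment of $I$, and those with $\sigma(0,\ell)\ge\sigma(\ell,h+1)$ form a final segment. One of the two carries at least half of $\phi_I^{11}$. By (R1) we may assume that it is the initial segment $[1,r]$. For $\ell\le r$,
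\[
\sigma(\ell,h+1)^2\le\sigma(0,r)^2+\sigma(r,h+1)^2\le2\sigma(r,h+1)^2.
\]
Hence $\phi_I^{11}\le2\sqrt2\,\sigma(r,h+1)\,\phi_{[1,r]}^{01}$. By Lemma~\ref{lem:cut}(b),
\[
\Lp{Z_I^{11}}{p}\ge\|M(r,h+1)\|_{L^p}\,\Lp{Z_{[1,r]}^{01}}{p}.
\]
By (R3), the case $(0,1)$ bounds both factors for $p\in\{2,-1/2\}$. For $p=-1/2$ we also use $(t_{h+1}-t_{r+1})+(t_r-t_1)\le1+t_h-t_1$. The lemma follows with $c_0=c_1^2e^{-7}/(2\sqrt2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:partition}}\label{app:partition}

We may assume $j\ge2$ and $\Phi_j>0$, since the other cases are immediate.

\paragraph{Sorting increases the weight.}
Let $S,S'\subseteq[N]$ have size $j$, and list their elements with multiplicity as $y_1\le\dots\le y_{2j}$. No value occurs more than twice, so $O=\{y_1,y_3,\dots\}$ and $O'=\{y_2,y_4,\dots\}$ are sets of size $j$. We claim that
\begin{equation}\label{eq:sort}
w(S)w(S')\le w(O)w(O').
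\end{equation}
The radii contribute equally to both sides. The function $\kappa$ is log-concave on $\mathbb R$, so
\begin{equation}\label{eq:tp}
\sigma(a,z)\,\sigma(a',z')\ge\sigma(a,z')\,\sigma(a',z)\qquad\text{for }a\le a',\ z\le z'.
\end{equation}
Indeed, the two arguments of $\kappa$ on the left lie between those on the right and have the same sum.

The left side of~\eqref{eq:sort} contains $2j-2$ factors $\sigma(a,z)$. By repeated use of~\eqref{eq:tp}, their product does not decrease if we match the $r$-th smallest left endpoint with the $r$-th smallest right endpoint, for every $r$. Each of the two lists of endpoints is obtained from $(y_r)$ by deleting two entries. So the $r$-th left endpoint is at least $y_r$, and the $r$-th right endpoint is at most $y_{r+2}$. As $\kappa$ is nondecreasing, the product is at most $\prod_{r=1}^{2j-2}\sigma(y_r,y_{r+2})$. This proves~\eqref{eq:sort}.

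\paragraph{Choosing the cuts.}
Let $\Psi$ be the maximum, over partitions of $[N]$ into intervals $I_1<\dots<I_j$, of
\[
\sum_{\ell_1\in I_1,\dots,\ell_j\in I_j}w(\{\ell_1,\dots,\ell_j\}).
\]
Fix $O'=\{o'_1<\dots<o'_j\}$. Every $O=\{o_1<\dots<o_j\}$ that can arise together with $O'$ satisfies $o_i\le o'_i\le o_{i+1}$ for $i<j$. So for each $i<j$ some $z_i\in\{o'_i-1,o'_i\}$ satisfies $o_i\le z_i<o_{i+1}$. Cutting after $z_1,\dots,z_{j-1}$ gives a partition with $o_i\in I_i$. At most $2^{j-1}$ partitions arise from the given $O'$, so these sets $O$ have total weight at most $2^{j-1}\Psi$.

Each pair $(O,O')$ comes from at most $\binom{2j}{j}\le4^j$ pairs $(S,S')$. Summing~\eqref{eq:sort} gives $\Phi_j^2\le4^j2^{j-1}\Psi\,\Phi_j$. Hence $\Psi\ge8^{-j}\Phi_j$.

\paragraph{Choosing the labels.}
Take a partition $I_i=[a_i,z_i]$ attaining $\Psi$. For $\ell_i\in I_i$ and $\ell_{i+1}\in I_{i+1}$, the monotonicity and subadditivity of $\kappa$ give
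\[
\sigma(\ell_i,\ell_{i+1})\le\sigma(\ell_i,z_i+1)+\sigma(a_{i+1}-1,\ell_{i+1}).
\]
Multiply over $i<j$, expand, and sum over the $\ell_i$ with weights $R_{\ell_i}$. This bounds $\Psi$ by the sum of $\prod_i\phi_{I_i}^{\alpha_i\beta_i}$ over the $2^{j-1}$ admissible labelings. One of these products is at least $2^{-j}\Psi\ge16^{-j}\Phi_j$. \qed

\section{A technical lemma}

\begin{lemma}[Negative moments of $\chi^2$ variables]\label{lem:chi}
Let $\xi\sim\chi^2(\nu)/n$ with $\nu\in\{n-1,n\}$ and $\nu\ge1$. For $0<p\le\nu/2$,
\[
\Lp{\sqrt\xi}{-p}\ge e^{-(6+2p)/n}.
\]
In particular, $\E\sqrt\xi\ge\|\sqrt\xi\|_{L^{-1/2}}\ge e^{-7/n}$.
\end{lemma}

\begin{proof}
We have $\E\,\xi^{-p/2}=(n/2)^{p/2}\,\Gamma(\frac{\nu-p}2)/\Gamma(\frac\nu2)$. The digamma function $\psi=(\log\Gamma)'$ is increasing and satisfies $\psi(x)\ge\log x-1/x$ for $x>0$. With $y=(\nu-p)/n$, it follows that
\[
\log\Lp{\sqrt\xi}{-p}\ge\frac12\log\frac2n+\frac12\,\psi\Big(\frac{\nu-p}2\Big)\ge\frac12\log y-\frac1{ny}.
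\]
Here $1/4\le y\le1$ and $1-y\le(1+p)/n$. So $\log y\ge-(1-y)/y\ge-4(1+p)/n$ and $1/(ny)\le4/n$, which proves the bound.
\end{proof}

\end{document}
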